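# Separable Nonnegative Matrix Factorization in Logarithmically Many Passes: A Halving Approach and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Separable nonnegative matrix factorization (NMF) asks for the $K$ anchor columns that generate an $M\times N$ data matrix. Greedy methods find them with $O(MK)$ memory, but read the data $K$ times. Convex self-dictionary methods seek all anchors together, but keep a variable whose size grows with $N$. This work asks how many passes over the data are needed when memory is small. We give a deterministic algorithm that stores $O(K)$ columns and makes $O(\log K)$ passes after a doubly logarithmic warm-up. It does not need to know $K$, allows repeated anchors, and tolerates noise of order $\sigma_{\min}(W)/K$. Conversely, no bounded number of passes suffices, even without noise: polynomial memory forces $\Omega(\sqrt{\log K})$ passes. For $6\le p\le c\sqrt{\log K}$, the optimal memory for $p$ passes is $\exp(K^{\Theta(1/p)})$ bits. If the mixing coefficients may be slightly negative, which our algorithm permits, the lower bound rises to $\Omega(\log K/\log\log K)$.

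**Index Terms**—Separable NMF, self-dictionary, streaming algorithms, memory lower bounds.

## I. Introduction

NMF represents a data matrix as
$$X\approx WH,\qquad W\in\mathbb R_+^{M\times K},\quad H\in\mathbb R_+^{K\times N}.$$
The general problem is NP-hard [2]. It becomes tractable under *separability* [3], [4], meaning that each column of $W$ occurs among the data. These columns, the *anchors*, are the pure pixels of hyperspectral imaging and the anchor words of topic models.

Greedy methods such as the successive projection algorithm (SPA) [5], [6] extract one anchor at a time. Convex self-dictionary methods [7]–[9] search for all anchors at once, using an $N\times N$ variable. Nguyen, Fu and Wu [1] showed that, under suitable conditions, the Frank-Wolfe (FW) algorithm updates only the anchor rows of this variable. This reduces the memory to $O(KN)$, on top of the data.

Their work raises a question that does not depend on the formulation: *can an algorithm with little memory find the anchors all at once, or is some sequential work unavoidable?* We measure sequential work by the number of passes over the data, and count all stored data as memory.

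**Contributions.** We show that sequential work is unavoidable, but that exponentially less of it is needed than greedy pursuit uses.

- **A Pass-Efficient Algorithm.** We find all anchors in $O(\log K)$ passes, apart from a doubly logarithmic term. The memory is $O(MK)$, which is the size of $W$. The guarantee holds under noise.

- **A Barrier to All-at-Once Methods.** Every polynomial-memory algorithm needs $\Omega(\sqrt{\log K})$ passes on noiseless, polynomially conditioned instances of the model in [1]. With signed coefficients it needs $\Omega(\log K/\log\log K)$ passes. In that model our algorithm is therefore optimal up to a $\log\log K$ factor.

- **The Memory-Pass Tradeoff.** Over a wide range of $p$, memory $\exp(K^{\Theta(1/p)})$ is necessary and sufficient for $p$ passes.

The results are theoretical. The constants are large and not optimized, and no experiments are reported.

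**Notation.** The $n$th column of $X$ is $x_n$, and $X_J$ collects the columns indexed by $J$. The orthogonal projector onto $\operatorname{range}(X_J)^\perp$ is $P_J$. Matrix inequalities $\ge$ and absolute values are entrywise, and $\preceq$ is the semidefinite order. The symbols $\dagger$ and $\otimes$ denote the pseudoinverse and the Kronecker product. We write $[N]=\{1,\dots,N\}$ and assume $K\ge2$.

## II. Problem Statement

### A. Separable NMF

Let
$$X=WH+V,\qquad \operatorname{rank}(W)=K,\qquad \|v_n\|_2\le\delta\quad(n\in[N]),$$
and put $\sigma=\sigma_{\min}(W)$ and $\gamma=\max_k\|w_k\|_2$.

**Assumption 1 (Separability).** $H(:,\mathcal K)=I_K$ for some index set $\mathcal K$.

Under this assumption we consider two models:

- In the *NMF model*, $W\ge0$, $H\ge0$ and $\mathbf 1^\top H=\mathbf 1^\top$, as in [1].
- In the *signed model*, we only require $\|h_n\|_1\le1$ for all $n$.

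The signed model contains the NMF model, and its anchors are sought up to sign. As in [1], $d(H)$ denotes the largest entry of $H$ outside the columns $\mathcal K$.

### B. Existing Approaches

SPA uses $O(MK)$ memory and one pass per anchor. It can be preconditioned with a minimum-volume ellipsoid [10], [11]. It then tolerates $\delta=O(\sigma/K^{3/2})$ and has error $O(\delta\gamma/\sigma)$; see [12]. Self-dictionary programs can tolerate noise independent of $K$ when $d(H)$ is bounded away from one [9], but their variables grow with $N$.

One-pass methods exist in special regimes. Benson *et al.* [14] stream the rows and retain an $N\times N$ factor. Damle and Sun [13] maximize random linear functions. The number of functions they need is inversely proportional to the smallest solid angle of an anchor's normal cone, which can be exponentially small.

Streaming algorithms are also known for enclosing ellipsoids [16], [17] and approximate convex hulls [18]. Multi-pass lower bounds are known for low-dimensional linear programming [19], [20]. These results do not determine the cost of finding all vertices when the hull is promised to be a simplex.

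### C. The Pass Challenge

In a *pass*, the columns $x_1,\dots,x_N$ arrive in a fixed, arbitrary order. The algorithm has no other access to them. At the end, its memory must determine the anchors, as vectors or as indices. One further pass then yields $H$ column by column, by constrained least squares.

Memory is counted in stored numbers in Section III and in bits in Section IV.

## III. A Halving Approach

The algorithm repeatedly finds at least half of the remaining anchors and projects them out. Fix $\varepsilon=10^{-4}$. In Sections III-A and III-B, the data follow the signed model with $r\ge1$ anchors, scaled so that
$$\sigma_{\min}(W)\ge100,\qquad \|v_n\|_2\le\eta\le\varepsilon/(2r).\tag{1}$$

### A. Preliminaries on Self-Dictionary Weights

Give the columns weights $u\in\mathbb R^N_+$, and define
$$S=I+\sum_nu_nx_nx_n^\top,\qquad \langle x,y\rangle_S=x^\top S^{-1}y,\qquad \ell_n=\|x_n\|_S^2 .$$
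Only columns of positive weight are stored. Note that $\|x\|_S\le\|x\|_2$. The score $\ell_n$ is the value of a self-dictionary regression:
$$\ell_n=\min_{c}\ \|x_n-Xc\|_2^2+\sum_j c_j^2/u_j,\tag{2}$$
where $c_j=0$ whenever $u_j=0$. Put
$$m=\sum_nu_n,\qquad \nu=\sum_nu_n\ell_n=\operatorname{tr}(I-S^{-1}),\qquad F(u)=\ln\det S-m .$$

The concave function $F$ is a regularized dual of the minimum-volume ellipsoid problem. Adding $a$ to $u_n$ changes $F$ by
$$\ln(1+a\ell_n)-a,\tag{3}$$
and increases no score if $a\ge0$. Our weight updates are variants of the classical FW steps for that problem [15]. Thresholding scores in a stream, and counting the insertions with a determinant, follows [16].

Let $\operatorname{gap}(u)=\max F-F(u)$. Call $u$ *$T$-covering* if $\ell_n\le T$ for all $n$. For the analysis, let $q_k^\top$ be the $k$th row of $W^\dagger$ and set $\zeta_k=q_k^\top Sq_k$. By Cauchy-Schwarz,
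$$|q_k^\top x|\le\sqrt{\zeta_k}\,\|x\|_S .\tag{4}$$
Thus $w_k$ has $S$-distance at least $\zeta_k^{-1/2}$ from the span of the other anchors.

**Lemma 1.** *Under (1), the following hold.*

(a) $\nu\le r+\eta^2m$.

(b) $\sum_k\zeta_k\le\varepsilon r+(1+\varepsilon)m$.

(c) *If $u$ is $T$-covering with $T\ge1$, then $\operatorname{gap}(u)\le r(\ln T+3)+m$.*

(d) *If $u$ is $(1+\varepsilon)$-covering, then $\|w_k\|_S\le1+\varepsilon$, $\zeta_k\ge1-2\varepsilon$, $m\ge r/2$, and $\operatorname{gap}(u)\le2m$.*

The proof is in Appendix A.

### B. Finding Half of the Anchors

Without noise or regularization, the exact ellipsoid makes the anchors orthonormal. An ellipsoid of constant accuracy may leave some anchors very short or nearly parallel. Lemma 1 implies, however, that most $\zeta_k$ are close to one when $m\approx r$. The task is to extract these anchors without selecting mixtures of the others.

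Let $\operatorname{dist}(x,y)=\min\{\|x-y\|_S,\|x+y\|_S\}$, which is a pseudometric. We use two passes.

- **Probe.** Keep an arriving column if its $S$-norm is at least $1-9\varepsilon$ and its dist from every column kept in this pass exceeds $1/10$. The kept columns are the *probes*.
- **Select.** For each probe $y$, find a column, its *winner*, that maximizes
$$g_y(x)=\|x\|_S^2+2|\langle y,x\rangle_S| .$$
Then scan the winners. Accept each one whose dist from all previously accepted winners exceeds $1/10$.

Selection by a strongly convex function comes from [6]. Here the probes make many such selections succeed in the same pass.

**Lemma 2 (Halving).** *Assume (1). Let $u$ be $(1+\varepsilon)$-covering with $\nu\ge(1-2\varepsilon)m$. Then $m\le2r$, and there are at most $r$ probes. The accepted indices can be written as $\{n_k:k\in \mathcal I\}$, where $\mathcal I\subseteq[r]$ and*
$$|\mathcal I|\ge r/2,\qquad \sum_{k\in \mathcal I}\bigl(1-|h_{k,n_k}|\bigr)\le40\eta r .$$

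The proof is in Appendix B.

### C. Deflation Without Error Propagation

Lemma 2 bounds the *sum* of the selection errors. This is what keeps the projected problem well conditioned. In the original problem, call $J=\{n_k:k\in \mathcal I\}$ *clean* if $\sum_{k\in \mathcal I}(1-|h_{k,n_k}|)\le1/10$.

**Lemma 3 (Deflation).** *Let $J$ be clean and $\delta\sqrt K\le\sigma/4$. Then $P_JX=W'H'+V'$ follows the signed model with $W'=P_JW_{\mathcal I^c}$ and $\|v'_n\|_2\le3\delta$. If $\mathcal I^c\ne\emptyset$, then $\sigma_{\min}(W')\ge\sigma/2$, and*
$$1-|h_{k,n}|\le\tfrac87\bigl(1-|h'_{k,n}|\bigr)\qquad(k\in \mathcal I^c,\ n\in[N]).$$

*Proof.* Put $G_1=H(\mathcal I,J)$ and $G_2=H(\mathcal I^c,J)$. In total absolute entry sum, $G_1$ is within $1/5$ of a diagonal sign matrix, and $G_2$ is within $1/10$ of zero. In both the $\ell_1$ and the $\ell_2$ operator norm, this gives $\|G_1^{-1}\|\le5/4$ and $\|G_2G_1^{-1}\|\le1/8$.

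With $c=G_1^{-1}h_n(\mathcal I)$, we have
$$x_n-X_Jc=W_{\mathcal I^c}h'_n+(v_n-V_Jc),\qquad h_n'=h_n(\mathcal I^c)-G_2c .$$
Applying $P_J$ gives the model and the noise bound. Indeed, $\|h'_n\|_1\le1$, and the remaining anchors keep their unit coefficient vectors. Also $|h'_{k,n}|\le|h_{k,n}|+(1-|h_{k,n}|)/8$, which is the last claim.

Finally, take any $a,c$ and put $t=\|(G_1c,\ a-G_2c)\|_2$. Then $\|c\|_2\le5t/4$ and $\|a\|_2\le9t/8$, so
$$\|W_{\mathcal I^c}a-X_Jc\|_2\ge\sigma t-\delta\sqrt K\|c\|_2\ge\tfrac\sigma2\|a\|_2 .$$
Minimizing over $c$ gives $\sigma_{\min}(W')\ge\sigma/2$. ∎

The lemma is always applied to the original data, so its constants do not compound.

### D. The Algorithm and Its Guarantee

**Algorithm 1.** *Input:* the stream and a parameter $\lambda>0$. Divide all columns by $\sqrt\lambda$.

1. *Warm-up.* Let $T_j=2^{2^j}$. In one pass, find the least $j\ge4$ with $T_j\ge\max_n\|x_n\|_2^2$. Set $u=0$. For $T=T_{j-1},\dots,T_3$:
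   - While some stored column has $\ell_n<1/2$, set its weight to zero.
   - In one pass, set $u_n=1$ for each arriving column with $\ell_n>T$.
2. *Stages.* Set $J=\emptyset$. While $\max_n\|P_Jx_n\|_2>1$ (checked in one pass), do the following on the columns $P_Jx_n$, starting from the current weights:
   - *Reweight.* In one pass, add $\varepsilon$ to the weight of each arriving column as long as its score exceeds $1+\varepsilon$. If then $\nu<(1-2\varepsilon)m$, replace $u$ by $(1-\varepsilon)u$ and repeat this step.
   - Run *Probe* and *Select*, and add the accepted indices to $J$.
3. *Polish.* In one pass, output for each $j\in J$ an index maximizing $\|P_{J\setminus\{j\}}x_n\|_2$.

The last step is a simultaneous version of the clean-up step in [22].

**Theorem 1 (Noisy Case, Pass Efficiency).** *In the signed model, suppose that*
$$10^5K\delta\le\sqrt\lambda\le\sigma/200 .$$
*Then Algorithm 1 stores $O(MK)$ numbers and makes*
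$$O\bigl(\log K+\log\log(\gamma^2/\lambda)\bigr)$$
*passes, each with $O(MNK)$ arithmetic operations. It outputs exactly $K$ indices, which can be ordered so that*
$$|h_{k,n_k}|\ge1-14\delta/\sigma\qquad(k\in[K]).$$

The proof is in Appendix C. In the NMF model, the conclusion gives
$$\|x_{n_k}-w_k\|_2\le\delta+28\gamma\delta/\sigma .$$
It also gives exact recovery of $\mathcal K$ when $14\delta<\sigma(1-d(H))$. The error has the same order as that of ellipsoid-preconditioned SPA. The admissible noise is larger in order by a factor $\sqrt K$ than the bound in [10].

Without noise, both the parameter and the dependence on conditioning disappear.

**Corollary 1 (Noiseless Case).** *If $V=0$, the anchors can be found exactly with $O(MK)$ stored numbers and $O(\log K+\log\log N)$ passes, with no input other than the stream.*

*Proof.* In one pass, build a basis of $\operatorname{range}(X)$ and accumulate $XX^\top$ in that basis. Then use the inner product $x^\top(XX^\top)^\dagger y$. The Gram matrix of the anchors becomes $(HH^\top)^{-1}$. Since $I\preceq HH^\top\preceq NI$, we now have $\gamma\le1$ and $\sigma^2\ge1/N$. Apply Theorem 1 with $\lambda=1/(40000N)$. ∎

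This algorithm needs only inner products, linear solves, and comparisons of squared norms. Its weights gain $O(1)$ bits per pass. On integer input it can therefore be run exactly, with numbers whose bit length is polynomial in $M$, $\log N$ and the bit length of the entries.

## IV. Trading Memory for Passes

### A. Fewer Passes via More Memory

With more memory, a stage can find all but a $1/D$ fraction of the remaining anchors.

**Theorem 2 (Upper Bound).** *Consider the noiseless signed model with $B$-bit integer data. For every $p\ge6$, a deterministic algorithm finds the anchors in at most $p$ passes, using*
$$\exp\!\Big(O\big(K^{8/\lfloor p/6\rfloor}\log^2K\big)\Big)\cdot\operatorname{poly}(M,B,\log N)\quad\text{bits.}$$

The proof is in Appendix D.

### B. The Limits of All-at-Once Methods

The next theorem applies to all randomized algorithms, whatever their running time.

**Theorem 3 (Lower Bound).** *There is an absolute constant $C$ such that the following hold for all integers $p,s\ge1$.*

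(a) *If $K\ge(C^p\log 2s)^{p+1}$, there is a distribution of noiseless instances of the NMF model on which every $p$-pass, $s$-bit algorithm finds the anchors with probability below $1/4$.*

(b) *If $K\ge(Cp^8\log2s)^{p+1}$, the same holds in the signed model. Moreover, $X,W\ge0$, and the negative entries of each $h_n$ have total magnitude at most $1/(64(p+1)^2)$.*

*In both cases $M=K$, $N\le K(Cp^3s)^{p+1}$, and $\gamma/\sigma\le3K^{3/2}$. No anchor is repeated, and the entries have a common denominator of $O(K\log K)$ bits.*

The proof is in Appendix E. It encodes pointer chasing in a tree, as in [19]–[21]. The difficulty specific to NMF is that *every* assignment of pointers must produce an exact simplex.

We embed many smaller instances in a common space, and a pointer chooses a set of new anchors. These anchors leave the chosen instance intact and absorb all the others into the simplex. Each level multiplies the dimension by a factor that is only logarithmic in the number of embedded instances.

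**Corollary 2 (Tradeoff).** *Consider noiseless inputs with $M=K$ and $B,\log N\le K^2$, for large $K$. Let $s_p$ be the least memory, in bits, with which $p$ passes succeed with probability $2/3$ on every input. For an absolute constant $c>0$:*

| Model | $\log s_p=K^{\Theta(1/p)}$ holds for | Passes needed with polynomial memory |
|---|---|---|
| NMF | $6\le p\le c\sqrt{\log K}$ | between $\Omega(\sqrt{\log K})$ and $O(\log K)$ |
| Signed | $6\le p\le c\log K/\log\log K$ | between $\Omega(\log K/\log\log K)$ and $O(\log K)$ |

*Proof.* After clearing denominators, the instances of Theorem 3 lie in this class. Hence $\log2s_p>K^{1/(p+1)}/C^p$ in the NMF model, and $\log2s_p>K^{1/(p+1)}/(Cp^8)$ in the signed model. In the stated ranges both bounds are $K^{\Omega(1/p)}$, and they exceed $\log^2K$ if $c$ is small. Theorem 2 gives $\log s_p\le K^{O(1/p)}$ in these ranges. Corollary 1 gives the $O(\log K)$ bound. ∎

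## V. Conclusion

Separable NMF can be solved robustly in logarithmically many passes, with memory proportional to the size of $W$. No polynomial-memory method, convex or otherwise, can solve it in a bounded number of passes. With signed coefficients, the bounds agree up to a $\log\log K$ factor. With exactly nonnegative coefficients, the gap between $\sqrt{\log K}$ and $\log K$ remains open. It is also open whether the factor $K$ in the noise condition of Theorem 1 can be removed at the same cost.

## Appendix A: Proof of Lemma 1

(a) The compression of $I-S^{-1}$ to $\operatorname{range}(W)$ has trace at most $r$. Since $I-S^{-1}\preceq S-I$, its compression to the orthogonal complement has trace at most $\eta^2m$.

(b) By (1), $\|q_k\|_2^2\le\varepsilon$ and $\|W^\dagger x_n\|_2^2\le(1+\eta/100)^2\le1+\varepsilon$. Now use
$$\sum_k\zeta_k=\sum_k\|q_k\|_2^2+\sum_nu_n\|W^\dagger x_n\|_2^2 .$$

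(c) Since $F\to-\infty$ as $m\to\infty$, a maximizer $u^*$ exists. Stationarity under scaling gives $m^*=\nu^*$, so $m^*\le2r$ by (a).

Let $Y=S^{-1/2}(S^*-I)S^{-1/2}$. From $S^*\preceq S+(S^*-I)$ we get $\operatorname{gap}(u)\le\ln\det(I+Y)+m$. We have $\operatorname{tr}Y\le2rT$. The compression of $Y$ to $\operatorname{range}(S^{-1/2}W)^\perp$ has trace at most $2r\eta^2$. Apply Hadamard's inequality in an orthonormal basis adapted to this subspace, followed by concavity of the logarithm:
$$\ln\det(I+Y)\le r\ln(1+2T)+2r\eta^2\le r(\ln T+3).$$

(d) Separability gives $\|w_k\|_S\le\sqrt{1+\varepsilon}+\eta\le1+\varepsilon$. By (4), $\zeta_k\ge(1+\varepsilon)^{-2}\ge1-2\varepsilon$. Then (b) gives $m\ge r/2$. By concavity of $F$,
$$\operatorname{gap}(u)\le\sum_n(\ell_n-1)(u_n^*-u_n)\le2\varepsilon r+m\le2m .\qquad∎$$

## Appendix B: Proof of Lemma 2

Unmarked norms and inner products are those of $S$. By Lemma 1(d), all columns $x_n$ and all vectors $Wh_n$ have norm at most $1+\varepsilon$.

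**Step 1: Most anchors are isolated.** Lemma 1(a) gives $(1-2\varepsilon-\eta^2)m\le r$, so $m\le(1+4\varepsilon)r$. Lemma 1(b) then gives $\sum_k\zeta_k\le(1+7\varepsilon)r$. Call $k$ *good* if $\zeta_k\le1+16\varepsilon$. Since every $\zeta_k\ge1-2\varepsilon$, at least $r/2$ indices are good.

A good $w_k$ has distance at least $(1+16\varepsilon)^{-1/2}\ge1-8\varepsilon$ from the span of the other anchors. Its projection on that span has squared norm at most $(1+\varepsilon)^2-(1-16\varepsilon)\le19\varepsilon$. Therefore
$$|\langle w_k,w_l\rangle|\le1/20\qquad(k\text{ good},\ l\ne k).\tag{5}$$

**Step 2: The probes.** Let $y$ be a probe, and let $z=Wh$ be its noiseless part. Then $\|z\|\ge1-10\varepsilon$. Since $\|z\|^2=\sum_kh_k\langle z,w_k\rangle$, some $k$ has $|\langle z,w_k\rangle|\ge\|z\|^2$. For this $k$,
$$\operatorname{dist}(z,w_k)^2\le\|w_k\|^2-\|z\|^2\le22\varepsilon,$$
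so $\operatorname{dist}(y,w_k)\le1/20$. Two probes cannot share such a $k$, and hence there are at most $r$ probes.

The data column of a good anchor has norm at least $1-9\varepsilon$. Thus every good $k$ has a probe $y$ with $\operatorname{dist}(y,w_k)\le0.11$.

**Step 3: Every winner is nearly pure.** Fix a probe $y$, and let $g^*=\max_kg_y(w_k)\le3.1$. The function $g_y$ is $5$-Lipschitz on the ball of radius $1+\varepsilon$.

For $z=Wh$ with $\|h\|_1\le1$, let the random vector $\xi$ equal $\operatorname{sign}(h_k)w_k$ with probability $|h_k|$, and $0$ with the remaining probability. Then $\mathbb E\xi=z$, and
$$g_y(z)+\mathbb E\|\xi-z\|^2\le\mathbb E g_y(\xi)=\sum_k|h_k|g_y(w_k)\le\|h\|_1g^* .\tag{6}$$
Applying (6) to the noiseless part of $y$ gives $g^*\ge3(1-9\varepsilon)^2-5\eta\ge2.9$.

Now let $z=Wh$ be the noiseless part of the winner. Comparison with the anchor columns gives $g_y(z)\ge g^*-10\eta$. By (6), $\|h\|_1\ge1/2$ and $\mathbb E\|\xi-z\|^2\le10\eta$. By (4),
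$$|h_k|(1-|h_k|)=\operatorname{Var}(q_k^\top\xi)\le10\eta\zeta_k\qquad(k\in[r]).\tag{7}$$
Summing over $k$ gives $\|h\|_1(1-\|h\|_\infty)\le20\eta r$. Hence $1-\|h\|_\infty\le40\eta r\le0.002$.

Call the index $k$ of the largest $|h_k|$ the winner's *label*. The winner is within dist $1/20$ of $w_k$, and (7) gives
$$1-|h_k|\le20\eta\zeta_k .\tag{8}$$

**Step 4: Every good label is accepted.** Let $k$ be good, and take its probe $y$ from Step 2. By (5), for $l\ne k$,
$$g_y(w_l)\le(1+\varepsilon)^2+2\bigl(0.05+0.11(1+\varepsilon)\bigr)\le1.4 .$$
If the winner had a label $l\ne k$, then (6) would give $g_y(z)\le1.4+0.002\cdot3.1$. This contradicts $g_y(z)\ge2.9-10\eta$. So its label is $k$.

If this winner is rejected, an accepted winner with some label $l$ lies within $1/10$ of it. Then $\operatorname{dist}(w_k,w_l)\le1/5$, which forces $l=k$ by Step 1.

Winners with equal labels are within $1/10$ of each other, so the accepted labels are distinct. Summing (8) over them gives the bound $40\eta r$. ∎

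## Appendix C: Proof of Theorem 1

After scaling, $\lambda=1$, $\sigma\ge200$ and $\delta\le10^{-5}/K$. Put $\eta=3\delta\le\varepsilon/(2K)$.

**Step 1: The warm-up.** We claim that the round with threshold $T$ starts with $T^2$-covering weights, ends with $T$-covering weights, and always has $m\le9K$. The weights are zero or one, and the claim holds at the start.

By Lemma 1(c), a round starts with gap at most $K(2\ln T+12)$. By (3), each deletion increases $F$. When the deletions stop, $m/2\le\nu\le K+\eta^2m$, so $m\le3K$.

Each insertion increases $F$ by at least $\ln T-1$. Since $T\ge256$, there are at most
$$K\,\frac{2\ln T+12}{\ln T-1}\le6K$$
insertions. A column of weight one has score below one, and scores do not increase during the pass. This proves the claim.

The warm-up takes $O(\log\log(\gamma^2/\lambda))$ passes. By Lemma 1(c), it ends with gap at most $18K$.

**Step 2: Correctness of the stages.** Suppose that $J$ is clean and $r=K-|J|$. If $r=0$, Lemma 3 shows that all residuals have norm at most $3\delta<1$, so the loop stops. If $r\ge1$, the projected data satisfy (1), and some residual has norm above one.

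Reweighting terminates, as shown in Step 3, and its output satisfies the hypotheses of Lemma 2. The stage therefore at least halves $r$. By Lemma 3, it adds at most $46\eta r$ to the total impurity $\sum_k(1-|h_{k,n_k}|)$ of $J$. The values of $r$ sum to at most $2K$, so this total stays below $92\eta K<1/10$. By induction, $J$ stays clean and reaches size $K$ after $O(\log K)$ stages.

**Step 3: The cost of reweighting.** Let $r^-$ be the value of $r$ in the previous stage, with $r^-=K$ for the first stage. By (2), enlarging $J$ increases no score. Thus every later stage starts with $(1+\varepsilon)$-covering weights of mass at most $2r^-$. By Lemma 1(d) and Step 1, every stage starts with gap at most $18r^-$.

By (3), each addition of $\varepsilon$ increases $F$ by at least
$$\ln(1+\varepsilon+\varepsilon^2)-\varepsilon\ge\varepsilon^2/4 .$$
Each replacement of $u$ by $(1-\varepsilon)u$ increases $F$ by
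$$\varepsilon m+\ln\det\bigl(I-\varepsilon(I-S^{-1})\bigr)\ge\varepsilon m-\frac{\varepsilon\nu}{1-\varepsilon}\ge\varepsilon^2m .$$
Hence a stage makes $O(r^-)$ additions, and $O(K)$ columns are stored in total.

Just before a replacement, $u$ is $(1+\varepsilon)$-covering. By Lemma 1(d), the gain $\varepsilon^2m$ is at least $(\varepsilon^2/2)\operatorname{gap}(u)$, and also at least $\varepsilon^2r/2$. So the gap decreases geometrically, and a replacement can occur only while the gap is at least $\varepsilon^2r/2$. The stage therefore takes $O(1+\log(r^-/r))$ passes. These bounds telescope to $O(\log K)$.

**Step 4: Polishing.** Apply Lemma 3 to $J$ with the member labeled $k$ removed. The projected columns are $w'h'_n+v'_n$, with $h'_n$ a scalar and $\|w'\|_2\ge\sigma/2$. The longest one satisfies
$$|h'_n|\,\|w'\|_2+3\delta\ge\|w'\|_2-3\delta .$$
Thus $1-|h'_n|\le12\delta/\sigma$, and Lemma 3 gives $1-|h_{k,n}|\le14\delta/\sigma$.

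Finally, $S^{-1}$ and $P_J$ differ from $I$ by matrices of rank $O(K)$. They can be stored, applied to a vector, or given a rank-one update at cost $O(MK)$. Recomputing them between passes costs $O(MK^2)$. All $K$ polishing scores of $x$ follow from $P_Jx$, $X_J^\dagger x$ and the row norms of $X_J^\dagger$. This gives the stated memory and operation counts. ∎

## Appendix D: Proof of Theorem 2

Let $j=\lfloor p/6\rfloor$ and $D=\lceil K^{1/j}\rceil$. We describe a six-pass stage that leaves fewer than $r/D$ of the $r$ remaining anchors. The anchors found are projected out exactly, so $j$ stages suffice.

**Step 1: Weights (four passes).** Whiten and scale as in Corollary 1. This reveals $r$ and ensures $\sigma_{\min}(W)\ge200$ and $\|x_n\|_2^2\le40000N$.

Starting from $u=0$, make three passes that add $1$ to $u_n$ whenever $\ell_n>4$. Between them, multiply $u$ by $\min\{1,r/m\}$. Each addition increases $F$ by more than $1/2$, and each pass ends with $4$-covering weights.

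By Lemma 1(c), the first of these passes ends with mass $O(r\log2N)$. A rescaling leaves mass at most $r$ and scores at most $4\max\{1,m/r\}$. The next pass therefore ends with mass $O(r\log(2+m/r))$. By Lemma 1(b), we finally have
$$\|w_k\|_S\le2,\qquad \sum_k\zeta_k\le Lr,$$
for a known integer $L=O(1+\log\log\log(N+16))$. Fewer than $r/D$ anchors have $\zeta_k>LD$.

**Step 2: A net (one pass).** Let $t=(41LD)^2$. Greedily store a maximal set $\mathcal Y$ of columns with pairwise $S$-distances above $4/\sqrt t$.

We use Maurey's sampling argument [23]. Averaging $t$ independent copies of the vector $\xi$ from Appendix B shows that every $Wh$ with $\|h\|_1\le1$ is within $2/\sqrt t$ of an average of $t$ elements of $\{0,\pm w_1,\dots,\pm w_r\}$. Hence $|\mathcal Y|\le(2r+1)^t$.

**Step 3: Selection (one pass).** Consider all vectors
$$g=y_0-\frac1t\sum_{i=1}^ty_i,\qquad y_i\in\mathcal Y\cup(-\mathcal Y)\cup\{0\}.$$
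For each $g$, select a column maximizing $|\langle g,x_n\rangle_S|$, breaking ties in favor of larger norm. Every anchor in the support of a maximizer is itself a maximizer. By strict convexity of the norm, the selected column is thus an anchor up to sign. Remove duplicates up to sign.

Suppose that $\zeta_k\le LD$. Let $z$ be the point of $\operatorname{conv}(\{0\}\cup\{\pm w_l:l\ne k\})$ nearest to $w_k$ in the $S$-norm, and put $g_0=w_k-z$. By (4), $\|g_0\|_S^2\ge1/(LD)$. Optimality of $z$ gives
$$\langle g_0,w_k\rangle_S\ge\max_{l\ne k}|\langle g_0,w_l\rangle_S|+\frac1{LD},$$
where an empty maximum is zero.

Approximate $z$ by an average as in Step 2, and replace each anchor by a nearest net point. This produces one of the vectors $g$ above, with $\|g-g_0\|_S\le10/\sqrt t$. The margin changes by at most $40/\sqrt t<1/(LD)$. So this $g$ selects $\pm w_k$.

**Step 4: Memory.** The number of vectors $g$ is
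$$\exp\bigl(O(L^4D^4\log K)\bigr)\le\exp\bigl(O(D^8\log^2K)+L^8\bigr),$$
and $\exp(L^8)=O(\log N)$. All computations are rational, with $\operatorname{poly}(M,B,\log N)$ bits per number. ∎

## Appendix E: Proof of Theorem 3

In this appendix, $\|\cdot\|$ is the $\ell_1$ norm of a vector or the largest column $\ell_1$ norm of a matrix.

Put $L=p+1$ and $b=100L^3s$. In the complete $b$-ary tree of depth $L$, an *assignment* $f$ gives each internal node a pointer to one of its children. Following the pointers from the root leads to the *target leaf*. The pointers are independent and uniform.

**Step 1: Pointer chasing is hard.** The following round-elimination bound is standard; cf. [19], [21]. We include a proof.

**Lemma 4.** *Suppose that each node contributes a fixed number of stream items, which depend only on the node and its pointer, and that deeper nodes come first. Then a $p$-pass, $s$-bit algorithm finds the target leaf with probability at most $1/b+p\sqrt{Ls/b}<1/4$.*

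*Proof.* Give the pointers at each depth to one player. A pass becomes a round in which the players, deepest first, each write $s$ bits on a blackboard. The first speaker also simulates the items that depend on no pointer. The output is a function of the blackboard. By averaging, the protocol may be taken deterministic.

Let $i$ be the root pointer, and let $f_1,\dots,f_b$ be the assignments in the subtrees. Let $\mathsf m$ be the first-round messages of all players except the root player. The $f_j$ are independent and identically distributed, and $i$ is independent of $(\mathsf m,f_1,\dots,f_b)$. So the mutual information satisfies
$$I(f_i;\mathsf m,i)=\frac1b\sum_jI(f_j;\mathsf m)\le\frac{Ls}b .$$
By Pinsker's inequality, the joint law of $f_i$ and $(\mathsf m,i)$ is within total variation $\sqrt{Ls/b}$ of the product of their laws.

Given an input of depth one less, the players publicly sample $(\mathsf m,i)$ and treat their input as $f_i$. Fixing the messages restricts the players' inputs to a product set, so these inputs are independent given $(\mathsf m,i)$. Each player can therefore privately sample the rest of its input from the conditional law, choosing arbitrarily if that law is undefined. They then run the remaining rounds. Everyone can compute the root player's messages.

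This removes one round and one level, and loses at most $\sqrt{Ls/b}$ in success probability. Fix the coins and repeat. After $p$ steps, a protocol with no communication must guess one uniform pointer. ∎

**Step 2: The invariant.** A *family* of dimension $n$ associates a matrix $X(f)\ge0$ with $n$ rows to each assignment $f$ of a given depth. We require that:

- $\|X(f)\|\le1$;
- some $n$ columns of $X(f)$ form an invertible matrix $W(f)$;
- every other column $x$ satisfies $0<\|W(f)^{-1}x\|<1$.

The family is *signed with bound $\Lambda$* if $\|W(f)^{-1}\|\le\Lambda$ for all $f$. It is *nonnegative with bound $\Lambda$* if there is a matrix $Z$, independent of $f$, such that for all $f$,
$$W(f)^{-1}X(f)\ge0,\qquad W(f)^{-1}Z\ge|W(f)^{-1}|,\qquad\|W(f)^{-1}Z\|\le\Lambda .\tag{9}$$
Conditions (9) imply $Z\ge0$, $\|Z\|\le\Lambda$ and $\|W(f)^{-1}\|\le\Lambda$. At depth zero, take $X=W=Z=[1]$ and $\Lambda=1$.

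Fix $\beta\le1/8$ and $\theta$, both reciprocals of integers. They will be chosen so that $\theta\Lambda\le\beta^2/8$ at every depth. There are sets $B_1,\dots,B_b\subset[G]$ of size $\beta G$, with $G=O(\beta^{-1}\theta^{-2}\log b)$, such that
$$\omega_{ij}:=\frac{|B_i\cap B_j|}{\beta G}\in\Big[\beta-\frac\theta4,\ \beta+\frac\theta4\Big]\qquad(i\ne j).$$
To obtain them, draw $b$ random words of length $\lceil16\theta^{-2}\ln b\rceil$ over $1/\beta$ letters, and let $B_j$ be the set of position-letter pairs of the $j$th word. By Hoeffding's inequality, each pair of words fails with probability at most $2/b^2$. A union bound gives existence.

Put
$$\mu_j=\frac{\mathbf 1_{B_j}}{\beta G},\qquad \bar\mu=\frac{\mathbf 1}G,\qquad \vartheta=\beta+\frac\theta4,\qquad \tau=\frac1{1+8\beta}.$$

**Step 3: Adding a level.** Take a family of dimension $n$ and bound $\Lambda$. In the signed case, set $E=R=0$. In the nonnegative case, set $E=\theta Z$, and obtain $R$ by rounding the entries of
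$$R_0=\Big(\frac2\beta E+\frac\beta{2n}\mathbf 1\mathbf 1^\top\Big)(I-2E)^{-1}$$
down to multiples of $\beta/(2n)$. Since $E\ge0$ and $\|E\|\le\beta^2/8$, we have $R_0\ge0$ and $\|R_0\|\le\beta$. Also $R\ge R_0-\frac{\beta}{2n}\mathbf 1\mathbf 1^\top=\frac2\beta E+2R_0E$. Thus, in both cases,
$$R\ge0,\qquad\|R\|\le\beta,\qquad R\ge\tfrac2\beta E+2RE .\tag{10}$$

Define
$$\Psi=\beta I+(1-\beta)E,\qquad\Phi=\vartheta I+\Psi R,$$
$$U_j=\mu_j\otimes I+\bar\mu\otimes R,\qquad Q_i=\mathbf 1_{B_i}^\top\otimes I+(\mathbf 1-\mathbf 1_{B_i})^\top\otimes E .$$
Let $D_i$ be the $Gn\times Gn$ diagonal matrix equal to $1/2$ on the blocks indexed by $B_i$, and to $1/(1+\beta)$ on the other blocks. Set
$$A_i=\begin{bmatrix}I\\Q_i\end{bmatrix}D_i,\qquad T_j=\tau\begin{bmatrix}U_j\\\Phi\end{bmatrix}.$$
For an assignment $f=(i;f_1,\dots,f_b)$ with root pointer $i$, the new family is
$$X'(f)=[A_i,\ T_1X(f_1),\dots,T_bX(f_b)],\qquad W'(f)=[A_i,\ T_iW(f_i)].$$
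Its dimension is $(G+1)n$, and $X'(f)\ge0$. We have $\|A_i\|\le1$, $\|U_j\|\le1+\beta$ and $\|\Phi\|\le2\beta$. Hence $\|X'(f)\|\le1$.

Since $Q_i(\bar\mu\otimes I)=\Psi$ for every $i$, direct multiplication gives
$$Q_iU_j-\Phi=(1-\vartheta)C_{ij},\qquad C_{ij}=\alpha_{ij}I+(1-\alpha_{ij})E,\qquad \alpha_{ij}=\frac{\omega_{ij}-\vartheta}{1-\vartheta},$$
where $\omega_{ii}=1$. Thus $C_{ii}=I$, while $\alpha_{ij}\in[-\theta,0]$ for $j\ne i$. Put
$$\Gamma_i=\frac{[\,Q_i,\ -I\,]}{1-\vartheta},\qquad\Theta_i=[\,I,\ 0\,]-U_i\Gamma_i .$$
Then
$$\Gamma_iA_i=0,\quad\Theta_iA_i=D_i,\quad\Gamma_iT_j=\tau C_{ij},\quad\Theta_iT_j=\tau(U_j-U_iC_{ij}).$$
Write $W=W(f_i)$ and $W'=W'(f)$. It follows that
$$W'^{-1}=\begin{bmatrix}D_i^{-1}\Theta_i\\\tau^{-1}W^{-1}\Gamma_i\end{bmatrix},\qquad W'^{-1}T_j=\begin{bmatrix}\tau D_i^{-1}(U_j-U_iC_{ij})\\W^{-1}C_{ij}\end{bmatrix}.\tag{11}$$
Each $T_j$ is injective, because $\Gamma_jT_j=\tau I$. So no column of $X'(f)$ is zero.

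**Step 4: The other subtrees are absorbed.** By (11), columns from subtree $i$ keep their coefficients, padded with zeros. Now let $j\ne i$. We have
$$\|W^{-1}C_{ij}\|\le3\theta\Lambda\le\beta^2,\qquad\|C_{ij}\|\le\|W\|\beta^2\le\beta^2,$$
$$\|D_i^{-1}U_j\|\le2\omega_{ij}+(1+\beta)(1-\omega_{ij})+2\beta\le1+5\beta .$$
Therefore
$$\|W'^{-1}T_j\|\le\frac{1+5\beta+3\beta^2}{1+8\beta}+\beta^2<1,$$
and $X'$ is a family.

Next we check the signs. We have $C_{ij}\le2E$ and $0\le U_i\le\bar\mu\otimes(I/\beta+R)$. By (10),
$$U_iC_{ij}\le\bar\mu\otimes\big(\tfrac2\beta E+2RE\big)\le\bar\mu\otimes R\le U_j .$$
So the upper block of $W'^{-1}T_j$ is nonnegative. In the signed case, it follows by induction that the negative coefficients of any column have total magnitude at most $\beta^2$. In the nonnegative case, (9) gives
$$W^{-1}C_{ij}\ge-\theta|W^{-1}|+\theta W^{-1}Z\ge0 .$$
Since $X(f_j)\ge0$, we conclude that $W'^{-1}X'(f)\ge0$.

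**Step 5: The new bound in the signed case.** We have $\|\Gamma_i\|\le1/(1-2\beta)$ and $\|\Theta_i\|\le5/2$. By (11),
$$\|W'^{-1}\|\le5+\frac{1+8\beta}{1-2\beta}\Lambda\le5+(1+14\beta)\Lambda .$$
Take $\beta=1/(8L)$. Through depth $L$, the bound is then at most $(1+5L)e^{7/4}\le36L$. We may take $\theta=\beta^2/(288L)$, which gives $G=O(L^7\log b)$.

**Step 6: The new bound in the nonnegative case.** Take $\beta=1/8$, and define
$$\Pi=\frac{[\,\mathbf 1^\top\otimes(I+E),\ I\,]}{1-\vartheta},\qquad\Xi=2(I/\beta+R)(I+Z)\Pi,$$
$$Z'=I+\begin{bmatrix}\bar\mu\otimes\Xi\\\Psi\Xi-2(1-\vartheta)Z\Pi\end{bmatrix}.$$
These matrices do not depend on $f$. For every $i$,
$$|\Gamma_i|\le\Pi,\qquad\bar\mu\otimes\Xi\ge2U_i(I+Z)\Pi,\qquad\Gamma_iZ'=\Gamma_i+2Z\Pi .$$
Using (9), we obtain
$$W^{-1}\Gamma_iZ'\ge|W^{-1}|\Pi\ge|W^{-1}\Gamma_i|,$$
$$\Theta_iZ'=[I,0]+\bar\mu\otimes\Xi-U_i(\Gamma_i+2Z\Pi)\ge[I,0]+U_i\Pi\ge|\Theta_i| .$$
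By (11), $W'^{-1}Z'\ge|W'^{-1}|$.

Moreover, $\|\Pi\|\le2$ and $\|\Xi\|\le72\Lambda$. These give $\|\Theta_iZ'\|\le80\Lambda$ and $\|W^{-1}\Gamma_iZ'\|\le6\Lambda$. Hence $\|W'^{-1}Z'\|\le200\Lambda$, and (9) holds for the new family with this bound. We may take $\theta=1/(512\cdot200^L)$, which gives $G=O(200^{2L}\log b)$.

**Step 7: The hard instances.** The family of depth $L$ has dimension $(G+1)^L$. Since $\log b=O(L\log2s)$, this is at most $K-1$ under the hypothesis of the relevant part of the theorem, for a large enough $C$.

In the signed case, take a direct sum with an identity matrix to reach dimension $K$. In the nonnegative case, pad in the same way to dimension $K-1$, append a zero column, and replace every column $x$ by $(x,\ 1-\mathbf 1^\top x)$. The image of the zero column is the $K$th anchor, and a coefficient vector $h$ becomes $(h,\ 1-\mathbf 1^\top h)$. This is an instance of the NMF model with $W$ invertible.

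In both cases, the inequalities $0<\|h\|<1$ for the other columns exclude repeated anchors. Also $\gamma\le1$ and $\|W^{-1}\|\le2\Lambda+1\le3K$, so $\gamma/\sigma\le3K^{3/2}$. There are at most $3Kb^L$ columns.

The matrices $X'$ and $Z'$ are polynomials of degree at most three in the entries of $X$ and $Z$. Their coefficients, including those that involve $R$, have a common denominator $K^{O(1)}$. So the final common denominator has $O(3^L\log K)=O(K\log K)$ bits.

It remains to order the stream. Assign the columns of $A_i$ to the root, and assign $T_jx$ to the node of subtree $j$ that owns $x$. The maps $T_j$ do not depend on $f$. Hence the columns of a node depend only on that node and its pointer. Stream the padding first, followed by the nodes in order of decreasing depth.

Each leaf owns one fixed column. By the recursive definition of $W(f)$, this column is an anchor exactly when the leaf is the target. An algorithm that finds the anchors therefore finds the target leaf, and Lemma 4 completes the proof. ∎
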